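# Rankings with a Constant Number of Hidden Bonuses Are as Hard to Explain as Random Rankings

Claude

*Autonomous unpublished manuscript*

## Abstract

A published ranking often comes from a linear score plus bonuses for groups whose membership is withheld. Yan et al. [KDD'26] formalized the task of explaining such a ranking, proved it NP-hard, and asked whether the number of groups can be approximated.

We answer with the largest possible gap. There is an absolute constant $g_0$ such that it is NP-hard, under randomized reductions, to distinguish rankings of $n$ tuples explained by $g_0$ groups from rankings that need $n/144$ groups. Ignoring tuples does not help. In the negative instances, for every $g$, an explanation with $g$ groups accounts for at most $12\sqrt{gn}$ tuples, which is within a constant factor of what a uniformly random ranking admits.

This result is for nonnegative weights. For weights of either sign we prove the same statement with a quasi-polynomial reduction. In that setting a simple algorithm always explains $\sqrt{gn/2}$ tuples, so the entire trade-off between groups and explained tuples is determined up to a constant factor.

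## 1 Introduction

Admission lists and hiring shortlists are commonly produced by a weighted sum of attributes, adjusted by bonuses for designated groups [2]. An outside auditor sees the attributes and the final order, but not the weights, the bonuses or the groups. Yan, Shetiya, Bhore, Golia and Chakraborty [1] introduced the problem of reconstructing them. They gave an exact algorithm whose exponent grows with the dimension and the number of groups, and they proved NP-hardness. They left open whether an efficient algorithm can succeed with somewhat more groups than necessary.

The question matters because an explanation is informative only if it has few groups. Some explanations exist for every ranking.

> **Example 1 (University admissions).** A university publishes a merit list of one million applicants, no two with the same marks. An auditor can explain the whole list with one million groups. With 100 groups and weights of either sign, the auditor can explain the relative order of more than 7,000 applicants (Theorem 3). Both explanations exist even if the list was drawn by lottery, so neither reveals anything about the university's policy.

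**Problem (Informal) Formulation.** Suppose that a ranking really was produced by a linear score and a constant number of bonuses. Can an efficient algorithm explain it better than it could explain a lottery, if it may use extra groups and ignore some tuples?

### 1.1 Our Contributions

We show that in the worst case it cannot.

- **A constant-versus-linear gap.** Even when $g_0=O(1)$ groups suffice, it is hard to find an explanation with fewer than $n/144$ groups (Theorem 5). The best approximation ratio is therefore $\Theta(n)$, attained by giving every tuple its own bonus.
- **The full trade-off.** On the same instances, it is hard to explain more than $12\sqrt{gn}$ tuples with $g$ groups, for any $g$. For signed weights this matches Theorem 3.
- **Other bonus models.** With individual bonuses, it is hard to distinguish $o(n)$ recipients from $n-12\sqrt n$ recipients. With multiplicative bonuses, or a separate weight vector for every group, it is hard to distinguish $g_0$ groups from $\sqrt n/12$ groups (Corollary 12).

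Here "hard" assumes $\mathsf{NP}\not\subseteq\mathsf{BPP}$ for nonnegative weights. For signed weights it assumes that NP has no randomized quasi-polynomial algorithms. Under the first assumption, signed weights still give a gap of $n^{1-\varepsilon}$ (Corollary 13).

Our reduction draws tuples independently and ranks them in the order drawn, adding a tiny perturbation that breaks ties in favor of that order. In a positive instance, some weight vector gives the unperturbed tuples only constantly many scores. Bonuses cancel these scores, and the perturbation produces the ranking. In a negative instance, no weight vector creates many ties, so the perturbation is useless and the ranking behaves like a lottery.

## 2 Preliminaries

**Data model.** A dataset consists of distinct tuples $t_1,\dots,t_n\in\mathbb Q^d$. We index them so that the observed ranking, from lowest to highest, is $t_1,\dots,t_n$.

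**Utility model.** Weights come from a domain $\mathcal W$, either $\mathbb R^d_{\ge0}$ or $\mathbb R^d$. The former is the standing assumption of [1]. The latter appears in its formal problem definitions.

**Definition 2 (Explanation and coverage).** An *explanation* of $S\subseteq[n]$ with $g$ groups consists of weights $w\in\mathcal W$, bonuses $v\in\mathbb R^g$ and a map $z:S\to[g]$ such that
$$w\cdot t_i+v_{z(i)}\quad\text{is strictly increasing in } i\in S.$$
The *coverage* $\mathrm{cov}_g$ is the largest size of a set with such an explanation.

**Problem formulation.** Subtracting the smallest bonus makes it zero and leaves the others nonnegative. Thus deciding whether $\mathrm{cov}_g=n$ is the problem $(g-1)$-GBLR of [1], with no limit on the number of recipients. In the singleton problem SGBLR of [1], tuples receive arbitrary individual bonuses, and the least possible number of recipients is $n-\mathrm{cov}_1$.

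**Anti-concentration.** We use Erdős's form of the Littlewood–Offord inequality [5]. If $|c_1|,\dots,|c_N|\ge\mu>0$, then the sum of a uniformly random subset of the $c_i$ lies in a given open interval of length $\mu$ with probability at most
$$2^{-N}\binom{N}{\lfloor N/2\rfloor}\le (N+1)^{-1/2}.\tag{1}$$

Instances are assumed to be sufficiently large throughout.

## 3 Algorithmic Framework

We first establish the benchmark against which hardness is measured.

### 3.1 An Algorithm for Every Ranking

**Theorem 3.** *Let $\mathcal W=\mathbb R^d$ and $1\le g\le n$. A deterministic polynomial-time algorithm explains at least $\sqrt{gn/2}$ tuples with $g$ groups. For $g=1$ it explains at least $\sqrt n$ tuples.*

*Proof.* For some integer $\lambda\in[dn^2]$, the vector $w=(1,\lambda,\dots,\lambda^{d-1})$ gives all tuples distinct scores. Cut the ranking into $g$ consecutive blocks, each of size at least $\lfloor n/g\rfloor\ge n/(2g)$.

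In a block of size $b$, the lengths of the longest increasing and decreasing subsequences of scores have product at least $b$ [4]. Their sum is therefore at least $2\sqrt b$. Hence, for one of $w$ and $-w$, the longest increasing subsequences of the blocks have total length at least $g\sqrt{\lfloor n/g\rfloor}$.

Make each of these subsequences a group. Give the $j$-th group the bonus $j\Delta$, where $\Delta$ exceeds the range of the scores. ∎

### 3.2 Analysis on Random Rankings

The next theorem applies both to a fixed dataset in uniformly random order and to independent samples from any distribution.

**Theorem 4.** *Let $a_1,\dots,a_n\in\mathbb R^d$ be exchangeable random vectors, not necessarily distinct, with $d\le n^{1/3}$. With probability $1-o(1)$, for every $g$, every set of indices that has an explanation with $g$ groups has size less than $8\sqrt{gn}$. This holds even for $\mathcal W=\mathbb R^d$.*

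*Proof.* Put $\kappa=\lceil8\sqrt{gn}\rceil$. We may assume $\kappa\le n$, which implies $g\le\kappa$.

We count the explainable orders of $\kappa$ fixed vectors. Since groups may have equal bonuses, we can assume that all $g$ groups are nonempty. There are at most $g^\kappa/g!$ such partitions.

For a fixed partition, each strict order corresponds to a cell of an arrangement of at most $\kappa^2$ hyperplanes in the space $\mathbb R^{d+g}$ of pairs $(w,v)$. The number of cells is at most
$$\sum_{j\le d+g}\binom{\kappa^2}{j}\le\Big(\frac{e\kappa^2}{d+g}\Big)^{d+g}\le\Big(\frac{e\kappa^2}{g}\Big)^{g}(en^2)^d .$$
Using $g!\ge(g/e)^g$ and $(e\kappa/g)^g\le e^\kappa$, the number of explainable orders is at most
$$g^\kappa(e\kappa/g)^{2g}(en^2)^d\le(e^2g)^\kappa(en^2)^d .$$

By exchangeability, a fixed set of $\kappa$ indices is explainable with probability at most this number divided by $\kappa!$. Since $\binom n\kappa/\kappa!\le(e^2n/\kappa^2)^\kappa$, the probability that some such set is explainable is at most
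$$\Big(\frac{e^4gn}{\kappa^2}\Big)^{\kappa}(en^2)^d\le\Big(\frac{e^4}{64}\Big)^{8\sqrt n}(en^2)^{n^{1/3}}=e^{-\Omega(\sqrt n)}.$$
A union bound over $g\le n$ completes the proof. ∎

## 4 Hardness Results

We reduce from Exact Cover, which is NP-complete [7]. Given $f_1,\dots,f_m,f^*\in\{0,1\}^m$, it asks whether $f^*$ is the sum of a subset of the $f_i$. By padding with zeros, we assume that $m$ is a large power of two.

**Theorem 5.** *Fix an integer $C\ge3$. There are constants $g_0$ and $\delta>0$, depending only on $C$, and a randomized reduction from Exact Cover to datasets with $n=d^C$ tuples, such that the following holds with probability $1-o(1)$.*

- *For a YES instance, the entire ranking has an explanation with strictly positive weights and at most $g_0$ groups. At most $n^{1-\delta}$ tuples receive a nonzero bonus, and these bonuses are positive.*
- *For a NO instance, $\mathrm{cov}_g\le12\sqrt{gn}$ for every $g$. In particular, explaining the entire ranking takes at least $n/144$ groups.*

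*The reduction runs in time $m^{O(1)}$ for $\mathcal W=\mathbb R^d_{\ge0}$, and in time $m^{O(\log m)}$ for $\mathcal W=\mathbb R^d$.*

Taking $C=3$ makes $g_0$ an absolute constant. The proof passes through the following problem.

**Definition 6 (Sparse Kernel).** The input is an integer matrix $B$ with $d$ columns, and positive integers $k$ and $R\ge d^{1/200}$. The task is to distinguish two cases.

- YES: $Bu=0$ for some $u\in\{0,1\}^d$ with exactly $k$ ones.
- NO: every nonzero $u\in\mathcal W$ with $Bu=0$ has more than $kR^2$ nonzero coordinates.

**Theorem 7.** *Exact Cover reduces to Sparse Kernel, with $d\ge m$, in time $m^{O(1)}$ for $\mathcal W=\mathbb R^d_{\ge0}$ and in time $m^{O(\log m)}$ for $\mathcal W=\mathbb R^d$.*

Appendices A and B prove Theorem 7. Here we turn its small polynomial gap into a linear one.

### 4.1 Reduction from Sparse Kernel

Set
$$n=d^C,\qquad M=5400\,C,\qquad \Lambda=3d,\qquad \rho=\frac1{kR}.$$
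Then $R^{M/3}\ge n^9$. Define a random integer vector
$$a=-B^{\mathsf T}r-\sum_{j=1}^M\Lambda^j\xi_j .\tag{2}$$
The entries of $r$ are uniform in $[n^9]$. The entries of each $\xi_j\in\{0,1\}^d$ equal $1$ with probability $\rho$. All these choices are independent.

The numbers $w\cdot\xi_1,\dots,w\cdot\xi_M$ act as digits of the score $w\cdot a$. Each digit will cost a constant factor in the YES case and gain a polynomial factor in the NO case, while the dimension stays fixed.

Draw independent copies $a_1,\dots,a_n$ of $a$, and put
$$H=1+2\max_i\|a_i\|_\infty,\qquad D=d+n+1,\qquad \gamma=\frac1{2nd\,D!\,H^D}.$$
The output is
$$t_i=a_i+\gamma\, i\,\mathbf 1\qquad(i\in[n]),$$
where $\mathbf 1$ is the all-ones vector. These tuples are distinct, and their bit length is polynomial in the size of the Sparse Kernel instance.

### 4.2 Completeness

**Lemma 8.** *For a YES instance, the first conclusion of Theorem 5 holds with probability $1-o(1)$, with $g_0=M^M$ and $\delta=1/(400C)$.*

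*Proof.* Use the kernel vector $u$ as the weight vector, and give tuple $i$ the bonus $b_i=-u\cdot a_i$. Its adjusted score is $\gamma ki$, which increases strictly with $i$.

Since $Bu=0$, each bonus has the form $\sum_j\Lambda^j(u\cdot\xi_j)\ge0$. A digit $u\cdot\xi_j$ is at least $M$ with probability at most $(k\rho)^M=R^{-M}\le n^{-27}$. So with probability $1-o(1)$, all digits of all tuples lie in $\{0,\dots,M-1\}$. There are then at most $M^M$ distinct bonuses.

Each bonus is nonzero with probability at most $M/R$. By Markov's inequality, with probability $1-o(1)$ there are at most $n/\sqrt R\le n^{1-\delta}$ recipients.

Finally, all the order inequalities are strict. They therefore survive adding a sufficiently small positive number to every weight. ∎

### 4.3 Soundness

Assume a NO instance. We first show that no fixed weight vector is likely to produce a given score.

**Lemma 9.** *For every nonzero $w\in\mathcal W$ and every $c\in\mathbb R$, we have $\Pr[w\cdot a=c]\le n^{-9}$.*

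*Proof.* If $(Bw)_l\ne0$ for some $l$, condition on everything except $r_l$. At most one of its $n^9$ values gives $w\cdot a=c$.

Otherwise $w$ has more than $kR^2$ nonzero coordinates. Let $L=\lfloor kR^2/M\rfloor$. Sort $ML$ of these coordinates by increasing absolute value, and cut them into consecutive bands $E_1,\dots,E_M$ of size $L$. Let $\mu_j=\min_{l\in E_j}|w_l|$.

Condition on $r$ and, for every $j$, on the entries of $\xi_j$ outside $E_j$. It remains to bound the probability that $X_1+\dots+X_M$ equals a given number $c'$, where the variables
$$X_j=\Lambda^j\sum_{l\in E_j}\xi_{j,l}\,w_l$$
are independent.

We can generate $X_j$ by activating each coordinate of $E_j$ with probability $2\rho$ and then taking a uniformly random subset of the active ones. The number $N$ of active coordinates is binomial, so
$$\mathbb E\,\frac1{N+1}\le\frac1{2\rho(L+1)}\le\frac M{2R}.$$
By (1) and Jensen's inequality, $X_j$ lies in any given open interval of length $\Lambda^j\mu_j$ with probability at most $\sqrt{M/(2R)}\le R^{-1/3}$.

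The earlier bands contain at most $d$ coordinates, each of absolute value at most $\mu_j$. Hence
$$|X_1+\dots+X_{j-1}|\le d\,\Lambda^{j-1}\mu_j<\tfrac12\Lambda^j\mu_j .$$
If the total is $c'$, then every $X_j$ must lie in the open interval of length $\Lambda^j\mu_j$ centered at $c'-\sum_{j'>j}X_{j'}$. Exposing $X_M,\dots,X_1$ in that order bounds the probability by $R^{-M/3}\le n^{-9}$. ∎

An explanation may choose its weights after seeing the data. We handle this by restricting attention to finitely many candidates.

Call $(w,v)\in(\mathcal W\setminus\{0\})\times\mathbb R^g$ *pinned* if it is the unique solution of $d+g$ equations, each of one of the forms
$$w_l=c\ \ (c\in\{-1,0,1\}),\qquad v_b=0,\qquad w\cdot a_i+v_b=w\cdot a_{i'}+v_{b'}.\tag{3}$$

**Lemma 10.** *Let $g\le n$. Suppose that $w\in\mathcal W$ is nonzero and that $w\cdot t_i+v_{z(i)}$ is nondecreasing on $S$. Then there is a pinned pair $(w',v')$ such that $w'\cdot a_i+v'_{z(i)}$ is nondecreasing on $S$.*

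*Proof.* Scale and shift so that $\|w\|_\infty=1$ and $v\ge0$. Fix $l$ with $|w_l|=1$. Minimize $\eta$ over all $(w',v',\eta)$ satisfying
$$w'\in\mathcal W\cap[-1,1]^d,\qquad w'_l=w_l,\qquad v'\ge0,\qquad\eta\ge0,$$
$$w'\cdot a_i+v'_{z(i)}\le w'\cdot a_{i'}+v'_{z(i')}+\eta\qquad(i<i'\text{ in }S).$$
The point $(w,v,\gamma nd)$ is feasible. The feasible region contains no line, so the minimum is attained at a vertex.

There are at most $D$ variables, and all coefficients are integers of absolute value at most $H$. By Cramer's rule, a positive coordinate of a vertex is at least $1/(D!H^D)>\gamma nd$. The minimum is therefore zero.

The optimal vertex is then a vertex of the face $\eta=0$, so it is determined by $d+g$ equations of the forms (3). Also $w'\neq0$, because $|w'_l|=1$. ∎

**Lemma 11.** *With probability $1-o(1)$, the following holds for every $g\le n$ and every pinned pair $(w,v)$. After deleting at most $3(d+g)$ indices, we have $w\cdot a_i+v_b\ne w\cdot a_{i'}+v_{b'}$ for all remaining $i\ne i'$ and all $b,b'\in[g]$.*

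*Proof.* Put $h=d+g$. There are at most $3d+g+n^2g^2\le2n^4$ ways to name an equation in (3). Hence there are at most $(2n^4)^h$ lists of $h$ equations.

Fix a list, and condition on the at most $2h$ vectors $a_i$ that it names. Whether the list defines a pinned pair, and which pair it defines, is now determined. Suppose that it defines $(w,v)$.

Expose the unnamed vectors in order. Call an unnamed index $i$ *tied* if $w\cdot a_i+v_b=w\cdot a_{i'}+v_{b'}$ for some earlier unnamed $i'$ and some $b,b'$. Given the past, this requires $w\cdot a_i$ to take one of at most $n^3$ values. By Lemma 9, it has conditional probability at most $n^{-6}$. So at least $h$ indices are tied with probability at most $\binom nh n^{-6h}\le n^{-5h}$.

Summing over all lists and all $g$, the failure probability is at most $\sum_{g\ge1}(2/n)^{d+g}=o(1)$. Outside this event, delete the named and the tied indices. ∎

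*Proof of Theorem 5.* Compose Theorem 7 with the reduction of Section 4.1. Lemma 8 handles YES instances.

For a NO instance, assume the events of Lemma 11 and of Theorem 4, the latter applied to $a_1,\dots,a_n$. The bound is trivial for $g>n$, so let $S$ have an explanation with $g\le n$ groups. If its weight vector is zero, then $|S|\le g\le\sqrt{gn}$.

Otherwise, Lemma 10 gives a pinned pair whose adjusted scores on the vectors $a_i$, $i\in S$, are nondecreasing. By Lemma 11, deleting at most $3(d+g)$ indices makes these scores strictly increasing. Theorem 4 now gives
$$|S|<8\sqrt{gn}+3g+3d\le12\sqrt{gn},$$
since $g\le\sqrt{gn}$ and $3d\le\sqrt n$. ∎

*Remark.* Lemma 10 uses only weak inequalities. The bound therefore also holds for explanations that allow ties, provided $w\ne0$.

### 4.4 Consequences

**Corollary 12.** *Assume $\mathsf{NP}\not\subseteq\mathsf{BPP}$ if weights are nonnegative, and $\mathsf{NP}\not\subseteq\mathsf{BPTIME}(m^{O(\log m)})$ if they are signed. No polynomial-time algorithm does any of the following.*

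1. *Approximate the minimum number of groups within a factor $o(n)$.*
2. *Given a ranking explained by $g_0$ groups, find some $g$ and explain more than $12\sqrt{gn}$ tuples with $g$ groups.*
3. *Distinguish SGBLR instances needing at most $n^{1-\delta}$ bonuses from those needing at least $n-12\sqrt n$.*
4. *Distinguish rankings explained by $g_0$ groups with positive multiplicative bonuses from rankings that need at least $\sqrt n/12$ groups even when each group has its own weight vector and its own increasing transformation of the score.*

*Proof.* Items 1–3 follow from Theorem 5, since explanations can be verified in polynomial time.

For item 4, translate every tuple by $Z\mathbf 1$, where $Z=(n+2)H$. This does not change $\mathrm{cov}_g$. In the NO case, each group must be ordered correctly by a linear function, so it has at most $\mathrm{cov}_1\le12\sqrt n$ members.

In the YES case, tuple $i$ has score $Zk-b_i+\gamma ki$ under $u$, where $0\le b_i\le kH$. Multiply this score by
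$$\theta_i=\frac{Zk}{Zk-b_i}\in\Big[1,\,1+\frac1n\Big).$$
These factors take at most $g_0$ values. The products $Zk+\gamma k\,i\,\theta_i$ increase strictly with $i$. ∎

**Corollary 13.** *For signed weights and every $\varepsilon>0$, it is NP-hard under randomized polynomial-time reductions to distinguish rankings of $N$ tuples explained by $O_\varepsilon(1)$ groups from rankings that need $N^{1-\varepsilon}$ groups.*

*Proof.* Take the nonnegative instance of Theorem 5 with $C>1/\varepsilon$. Add an attribute that is zero on all its tuples. For $j=1,\dots,d$, append to the top of the ranking the block $(e_j,j),(2e_j,j),\dots,(ne_j,j)$, where $e_j$ is the $j$-th unit vector. Then $N=(d+1)n\le2n^{1+1/C}$.

In the YES case, the positive weights order each new block without bonuses, and a large last weight orders the blocks.

In the NO case, if $w_j\le0$ for some $j\le d$, then block $j$ needs $n$ distinct bonuses. Otherwise the original tuples need at least $n/144\ge N^{1-\varepsilon}$ groups. ∎

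## 5 Related Work

**Learning ranking functions.** The closest work is [1], which supplies the model, exact NP-hardness and the question answered here. Gale and Marian [2] design bonuses for known groups. Chen, Manolios and Riedewald [3] fit linear scores without bonuses. The count in Theorem 4 follows the hyperplane-arrangement view of Cover [19] and of [1].

**Sparse solutions of linear systems.** Almost-polynomial inapproximability goes back to Arora et al. [8] and Amaldi and Kann [9]. Bhattiprolu et al. [10] treat the homogeneous problem over the reals. Polynomial gaps for codes and lattices were obtained in 2026; see [11, 12], and also [13], which discusses real nullspaces as well.

We claim no priority for polynomial hardness of sparse vectors as such. We prove Theorem 7 because we need its exact form, with a Boolean solution in the YES case. Indicator tables of polynomial evaluations appear in those recent reductions, beginning, to our knowledge, with OpenAI's reduction for the closest vector problem. Enforcing the consistency of small solutions through codes and hashing goes back to Umans [14] and Marx [15]. Lemma 14 is a sparse version of the row-and-column characterization of tensor codes.

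**Approximation resistance.** Guruswami et al. [18] show, under the Unique Games Conjecture, that a random order cannot be beaten for ordering constraints of fixed arity. There the order is the unknown. Here the order is given and the scoring rule is the unknown. Random combinations of equations, as in (2), were used by Feldman et al. [16] and by Guruswami and Raghavendra [17] to amplify soundness for halfspaces.

*To our knowledge, Theorem 5 is the first inapproximability result for the number of bonus groups beyond exact NP-hardness, and the first to show that the Erdős–Szekeres bound is computationally optimal for linear rankings.*

## 6 Conclusion and Future Work

In the worst case, the promise that a ranking comes from constantly many hidden groups gives an efficient auditor only a constant-factor advantage over explanations that exist for every ranking. Useful guarantees must rely on further structure, such as low dimension or assumptions about how the groups are formed.

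Three questions remain.

- Our constant $g_0$ is very large. Does the linear gap already hold for a single bonus group?
- Can the reduction be made deterministic, and polynomial for signed weights?
- How well can the number of groups be approximated when $d$ is fixed?

# Appendix

A *table* on a finite set is a block of real variables indexed by that set, viewed as a signed measure. Its *image* under a map is obtained by summing over fibers. Taking an image is linear and never increases the size of the support.

In both constructions, $u$ is the concatenation of $k$ tables, and $B$ lists homogeneous linear equations on them. The coordinates of any subset sum of the $f_i$ lie in $[0,m]$, so Exact Cover may be read modulo any prime $p>m$.

## A Missing Details from the Hardness Results: Nonnegative Weights

**Construction.** Let $R=m$ and $K=4m^3$. Choose a prime $p\in[2m^2K^2,4m^2K^2]$. Regard each $f_i$, and $f^*$, as the coefficient vector of a polynomial of degree less than $m$ over $\mathbb F_p$.

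For $i\in[m]$ and $s,t\in\mathbb F_p$, create a table $U_{i,s,t}$ on triples $(y,y',\beta)\in\mathbb F_p^2\times\{0,1\}$. Let $P_{i,s,t}$ be its image under
$$(y,y',\beta)\mapsto\big(y+\beta f_i(s),\ y'+\beta f_i(t)\big).$$
Impose the following equations.

1. The $(y,y')$-marginal of $U_{1,s,t}$ vanishes outside $(0,0)$, and $P_{m,s,t}$ vanishes outside $(f^*(s),f^*(t))$.
2. For $i<m$, the $(y,y')$-marginal of $U_{i+1,s,t}$ equals $P_{i,s,t}$.
3. The $(y,\beta)$-marginal of $U_{i,s,t}$ does not depend on $t$, and its $(y',\beta)$-marginal does not depend on $s$.

There are $k=mp^2$ tables and $d=2mp^4\le R^{200}$ variables.

**Completeness.** Let $x\in\{0,1\}^m$ describe an exact cover, and put $\sigma_i=\sum_{j\le i}x_jf_j$. In each $U_{i,s,t}$, place a single $1$ at $(\sigma_{i-1}(s),\sigma_{i-1}(t),x_i)$. All equations hold.

**Soundness.** Let $u\ge0$ be a nonzero solution with at most $kR^2=Kp^2/4$ nonzero coordinates. We show that an exact cover exists. By conditions 2 and 3, all tables have the same total mass, which we scale to $1$. Let $P_{0,s,t}$ be the unit mass at $(0,0)$.

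For $i=0,\dots,m$, we construct a probability measure $\nu_i$ on the subset sums of $f_1,\dots,f_i$, and a set $G_i\subseteq\mathbb F_p$, with these properties:

- $|G_i|\ge p-imK^2\ge p/2$;
- evaluation at any $s\in G_i$ is injective on the support of $\nu_i$;
- for $s,t\in G_i$, the measure $P_{i,s,t}$ is the image of $\nu_i$ under $\sigma\mapsto(\sigma(s),\sigma(t))$.

For $i=0$, take the unit mass at $0$ and $G_0=\mathbb F_p$.

Suppose that the properties hold for $i-1$, and let $s,t\in G_{i-1}$. The table $U_{i,s,t}$ is nonnegative and has marginal $P_{i-1,s,t}$. So it is supported on triples $(\sigma(s),\sigma(t),\beta)$ with $\sigma\in\operatorname{supp}\nu_{i-1}$. By injectivity, it is the image of a unique probability measure $\mu_{s,t}$ on such pairs $(\sigma,\beta)$.

Injectivity at $s$ shows that $\mu_{s,t}$ is determined by the $(y,\beta)$-marginal. By condition 3, it does not depend on $t$. Symmetrically, it does not depend on $s$. Call it $\mu$.

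At least $p^2/4$ tables have the same support size as $\mu$, so $|\operatorname{supp}\mu|\le K$. Let $\nu_i$ be the image of $\mu$ under $(\sigma,\beta)\mapsto\sigma+\beta f_i$. Obtain $G_i$ from $G_{i-1}$ by deleting the at most $mK^2$ points at which two distinct polynomials in $\operatorname{supp}\nu_i$ agree. This completes the induction.

By condition 1, every $\sigma\in\operatorname{supp}\nu_m$ agrees with $f^*$ on $G_m$, which has at least $m$ points. Hence $\sigma=f^*$, and an exact cover exists. ∎

## B Missing Details from the Hardness Results: Signed Weights

With signed tables, entries can cancel in a marginal, and the induction above fails. We replace it with a recursion that controls cancellation.

**Parameters.** Choose a prime $p\in(m,2m]$, and let $q=p^3$. Define $k_1=1$ and $k_{2j}=q^2+2q^2k_j$. Set
$$k=k_m=m^{\Theta(\log m)},\qquad R=k,\qquad K=kR^2=k^3.$$
Let $N=p^\ell$ be the least power of $p$ that is at least $16q^6K^4$. Then $\ell=O(\log m)$. For large $m$, we have $8\ell\le m$ and $N\le k^{13}$. Put $Y=\mathbb F_q^\ell$, so $|Y|=N^3$.

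**Hash functions.** Identify $\mathbb F_q^m$ with the polynomials of degree less than $m$, and fix an irreducible polynomial $E$ of degree $m$ over $\mathbb F_q$. For $s\in\mathbb F_q$, define
$$h_s(f)=\Big((f^{p^j}\bmod E)(s)\Big)_{j=0}^{\ell-1}\in Y .$$
These maps are additive because the characteristic is $p$. Guruswami, Umans and Vadhan [6, Theorem 3.3] prove that every $S\subseteq\mathbb F_q^m$ with $|S|\le p^\ell$ satisfies
$$\sum_{s\in\mathbb F_q}|h_s(S)|\ge\big(q-(m-1)(p-1)\ell\big)|S|.$$
With our parameters, the right side is at least $\frac78q|S|$.

Say that a map *isolates* $x\in S$ if no other element of $S$ has the same image. Call a family of $q$ maps *spreading* if, for every set $S$ with $|S|\le N$, at least $\frac34q|S|$ pairs (map, element) are isolating.

The map $h_s$ isolates at least $2|h_s(S)|-|S|$ elements, so $(h_s)$ is spreading. Restricting the domain or adding output coordinates preserves this property.

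We write $\alpha\nu$ for the image of a measure $\nu$ when the map $\alpha$ is applied to one coordinate. Let $(\alpha_s)$ be spreading on $X$. Let $\nu$ be a signed measure on $X\times Z$ whose support has at most $N$ points for each fixed element of $Z$. Isolated points cannot cancel, so
$$\frac1q\sum_s|\operatorname{supp}\alpha_s\nu|\ge\frac34|\operatorname{supp}\nu|.\tag{4}$$
In particular, if all the images vanish, then $\nu=0$.

**Lemma 14.** *Let $\alpha_s:X\to A$ and $\beta_t:X'\to A'$ be spreading families, and let $Z$ be a finite set. Let $\mu_t$ be signed measures on $X\times A'\times Z$, and $\mu'_s$ signed measures on $A\times X'\times Z$. Suppose that each has support size at most $K'$, where $qK'\le N$, and that $\alpha_s\mu_t=\beta_t\mu'_s$ for all $s,t$.*

*Then there is a signed measure $\nu$ on $X\times X'\times Z$, of support size at most $(qK')^2$, such that $\beta_t\nu=\mu_t$ and $\alpha_s\nu=\mu'_s$ for all $s,t$.*

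*Proof.* Let $S\subseteq X$ consist of the first coordinates occurring in the supports of the $\mu_t$. Let $S'\subseteq X'\times Z$ consist of the pairs of last two coordinates occurring in the supports of the $\mu'_s$. Both sets have size at most $qK'$.

By (4), the linear map $\lambda\mapsto(\alpha_s\lambda)_s$ is injective on $\mathbb R^S$. So there are linear maps $Q_s:\mathbb R^A\to\mathbb R^S$ such that $\sum_sQ_s\alpha_s$ is the identity on $\mathbb R^S$.

Define $\nu=\sum_sQ_s\mu'_s$, with $Q_s$ acting on the first coordinate. Then $\nu$ is supported on $S\times S'$, and
$$\beta_t\nu=\sum_sQ_s\beta_t\mu'_s=\sum_sQ_s\alpha_s\mu_t=\mu_t .$$
Consequently $\beta_t(\alpha_s\nu-\mu'_s)=0$ for every $t$. At most $qK'\le N$ points of $X'$ occur in $\alpha_s\nu-\mu'_s$, so (4) shows that this measure is zero. ∎

**Construction.** For $I\subseteq[m]$ and $x\in\{0,1\}^I$, pad $x$ with zeros to a vector in $\mathbb F_q^m$. Put
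$$\sigma(x)=\sum_{j\in I}x_jf_j,\qquad \phi_s(x)=\big(h_s(x),\,h_s(\sigma(x))\big)\in Y^2 .$$
The family $(\phi_s)$ is spreading, and it is additive over disjoint index sets.

For each dyadic interval $I$, we define a gadget $\mathcal G(I)$ consisting of $k_{|I|}$ tables and some equations. Each pair $(x,y)\in\{0,1\}^I\times Y$ has an *encoding* $\mathrm{enc}(x,y)$, which is a solution with a single $1$ in every table. The gadget also has *outputs* $O_s$, for $s\in\mathbb F_q$, which are images of its tables. In $\mathrm{enc}(x,y)$, the output $O_s$ is the unit mass at $(\phi_s(x),y)$.

If $|I|=1$, the gadget is one table on $\{0,1\}\times Y$. The encoding has its $1$ at $(x,y)$, and $O_s$ is the image of the table under $\phi_s$.

Otherwise, split $I$ into halves $I_0,I_1$ and write $x=(x^0,x^1)$. The gadget has three parts.

1. For all $s,t\in\mathbb F_q$, it has a table $J_{s,t}$ on $Y^2\times Y^2\times Y$. The encoding has its $1$ at $(\phi_s(x^0),\phi_t(x^1),y)$. The output $O_s$ is the image of $J_{s,s}$ under $(a,b,y)\mapsto(a+b,y)$.
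2. For all $t,r\in\mathbb F_q$, it has a copy of $\mathcal G(I_0)$, which encodes $\big(x^0,h_r(\phi_t(x^1),y)\big)$. For every $s$, the $s$-th output of this copy must equal the image of $J_{s,t}$ under $(a,b,y)\mapsto(a,h_r(b,y))$.
3. For all $s,r\in\mathbb F_q$, it has a copy of $\mathcal G(I_1)$, which encodes $\big(x^1,h_r(\phi_s(x^0),y)\big)$. For every $t$, the $t$-th output of this copy must equal the image of $J_{s,t}$ under $(a,b,y)\mapsto(b,h_r(a,y))$.

Here $h_r$ acts on $Y^3=\mathbb F_q^{3\ell}\subseteq\mathbb F_q^m$.

**Lemma 15.** *Every real solution of $\mathcal G(I)$ with at most $K$ nonzero coordinates equals $\sum_{x,y}\nu(x,y)\,\mathrm{enc}(x,y)$ for some signed measure $\nu$ of support size at most $2K$.*

*Proof.* We use induction on $|I|$. If $|I|=1$, take the table itself.

Otherwise, the induction hypothesis represents the $(t,r)$ copy of $\mathcal G(I_0)$ by a measure $\mu_{t,r}$ of support size at most $2K$. The equations in part 2 say that $\phi_s\mu_{t,r}=h_rJ_{s,t}$.

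Fix $t$. Apply Lemma 14 to the families $(\phi_s)$ on $\{0,1\}^{I_0}$ and $(h_r)$ on $Y^3$, with $Z$ a single point. We obtain a measure $\mu_t$ on $\{0,1\}^{I_0}\times Y^2\times Y$, of support size at most $4q^2K^2$, such that
$$h_r\mu_t=\mu_{t,r},\qquad \phi_s\mu_t=J_{s,t}.$$
Symmetrically, part 3 gives measures $\mu'_s$ on $Y^2\times\{0,1\}^{I_1}\times Y$, with the same support bound, such that $\phi_t\mu'_s=J_{s,t}$. Their images under the $h_r$ represent the copies of $\mathcal G(I_1)$.

Apply Lemma 14 again, now to the $\mu_t$ and $\mu'_s$ with $Z=Y$. This gives a measure $\nu$ on $\{0,1\}^I\times Y$ of support size at most $16q^6K^4\le N$. Every $J_{s,t}$, and every measure representing a copy, is the intended image of $\nu$. So the whole solution equals $\sum_{x,y}\nu(x,y)\,\mathrm{enc}(x,y)$.

It remains to improve the support bound. We have $\phi_s\nu=O_s$, which is an image of $J_{s,s}$ and so has support size at most $K$. By (4), $|\operatorname{supp}\nu|\le4K/3\le 2K$. ∎

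**The final system.** Take $\mathcal G([m])$. For every $s$, require $O_s$ to vanish at all points $((c,c'),y)$ with $c'\ne h_s(f^*)$. There are $k$ tables and
$$d\le k|Y|^5=kN^{15}\le k^{196}\le R^{200}$$
variables. The system can be built in time $m^{O(\log m)}$.

**Completeness.** If $x$ describes an exact cover, then $\mathrm{enc}(x,0)$ is a Boolean solution with exactly $k$ ones.

**Soundness.** Take a nonzero solution with at most $K=kR^2$ nonzero coordinates. Lemma 15 represents it by a nonzero measure $\nu$. Choose $y$ such that $S=\{x:\nu(x,y)\ne0\}$ is nonempty.

Since $|S|\le2K\le N$, some $x\in S$ is isolated by $\phi_s$ for at least $3q/4$ values of $s$. For each such $s$,
$$O_s(\phi_s(x),y)=\nu(x,y)\ne0,$$
so $h_s(\sigma(x))=h_s(f^*)$.

The spreading property, applied to a set of two points, shows that distinct vectors collide for at most $q/4$ values of $s$. Hence $\sigma(x)=f^*$, and $x$ describes an exact cover. Together with Appendix A, this proves Theorem 7. ∎
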